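\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\beta^{\rm BB}}

\title{\bf Lossless Bayesian Bootstraps for Regression with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless inference for the Bayesian bootstrap from data subsets has been limited to functions of finitely many weighted averages, such as least squares. We extend it to regression with an arbitrary convex loss, smooth or not. Our first algorithm returns an exact draw from the full-data posterior for every dataset. For Lipschitz losses and under standard conditions, with probability $1-\delta$ it reads each of the $n$ observations once and stores $O(p^4\log^5(n/\delta))$ numbers per subset, where $p$ is the number of coefficients. Under the same conditions, our second algorithm stores $O(p^2\log^6(n/\delta))$ numbers per subset and has expected total variation error at most $\delta$, for all $n$ and $p$ and any number of subsets. A lower bound shows that the order $p^2$ is optimal. The results cover logistic and quantile regression.
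\end{abstract}

\section{Introduction}

A draw from the Bayesian bootstrap (BB; Rubin, 1981) for a regression model is obtained by giving each observation a random weight and minimizing the weighted loss. When the data exceed the memory of one computer, each draw requires many passes over them or many rounds of communication. It is therefore natural to ask whether the subsets of a dataset can be summarized separately, and only once, without changing the posterior distribution.

Barrientos and Pe\~na (2017) give two answers. The first consists of the bag of little Bayesian bootstraps (BLBB) and the subsampled double Bayesian bootstrap (SDBB), which adapt the methods of Kleiner et al.\ (2014) and Sengupta et al.\ (2016). These apply to many functionals but are approximate. The second, related to Lee and Clyde (2004), is lossless but applies only to functionals of the form $g(\int\rho\,dP)$ with $\rho$ finite-dimensional. The main example is least squares, for which each subset reports order $p^2$ numbers per draw. In their simulations the approximations are least accurate for logistic regression, which the lossless method does not cover.

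There is reason to doubt that the lossless class can be enlarged. Even for observations in random order, a one-pass comparison algorithm must store order $\sqrt n$ of them to find the sample median with high probability (Munro and Paterson, 1980). However, a posterior draw does not have to solve the weighted problem for weights chosen in advance. It only has to have the right distribution.

In this paper, we show that this freedom is enough for every convex regression loss. We introduce the lossless little Bayesian bootstrap (LLBB), which replaces each subset by a linear term and a few observations with modified losses. Discarding observations at random creates noise, and the LLBB cancels its effect by withdrawing a matching amount of noise from the bootstrap weights. The exact version of the LLBB has no error at all. The compact version has error $\delta$ and needs the same storage as least squares, up to a power of $\log(n/\delta)$. We prove that this storage is optimal up to the same factor. In particular, the posterior of the median can be sampled exactly with far less memory than is needed to compute the median.

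Our results add to a large literature on summaries for scalable inference. Coresets approximate the objective, with a size that is polynomial in the inverse accuracy (Huggins et al., 2016; Munteanu et al., 2018). Polynomial approximate sufficient statistics require a smooth loss and $\binom{p+k}{k}$ numbers at degree $k$ (Huggins et al., 2017). The online bootstrap of Fang et al.\ (2018) is valid asymptotically. Lee et al.\ (2026) bound the total variation error of a one-pass Gaussian approximation to smooth parametric posteriors, but that error is set by $n$ and $p$ and cannot be chosen by the user. Exact subsampling Markov chains (Maclaurin and Adams, 2014) return to the data at every iteration. To our knowledge, no earlier one-pass method samples the BB for logistic or quantile regression, either exactly or within $\delta$, with storage polynomial in $p$ and $\log(n/\delta)$.

Two earlier ideas are close to ours. Portnoy and Koenker (1997) speed up quantile regression by merging the observations far from a pilot fit into linear terms; they keep all the others, whose number grows as a power of $n$. Ahn et al.\ (2012) reduce the noise injected in a stochastic gradient sampler to compensate, approximately, for subsampling.

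Section 2 defines the LLBB, states its guarantees and the lower bound, and comments on the Dirichlet process. Section 3 treats quantile and logistic regression, and Section 4 discusses open questions. All proofs are in the supplementary material at the end of the article.

\section{Lossless data-subsetting for the Bayesian bootstrap}

The data are $(Y_i,U_i)\in\R\times\R^p$, $i=1,\ldots,n$. The loss $\ell(y,s)$ is finite and convex in $s$, with right derivative $a(y,s)$. We write $\ell_i=\ell(Y_i,\cdot)$ and $a_i=a(Y_i,\cdot)$. The letters $G$, $V$ and $Z$, with any subscripts or primes, denote independent standard exponential, uniform and normal variables or vectors. The standard normal density and distribution function are $\varphi$ and $\Phi$. Storage is counted in real numbers.

For a convex $F:\R^p\to\R$, let $T(F)$ be its minimizer of smallest norm, with $T(F)=\infty$ if there is no minimizer. Normalized exponential variables are ${\rm Dirichlet}(1,\ldots,1)$, so a BB draw is
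\begin{equation}\label{BB}
\BB=T(F),\qquad F(\beta)=\sum_{i=1}^n G_i\,\ell_i(U_i^\top\beta).
\end{equation}
Our target is $\pi_n$, the distribution of $\BB$ given the data.

\subsection{Interchangeable objectives}

We call two random convex functions \emph{interchangeable}, and write $F_1\simeq F_2$, if $T(F_1+h)\overset d=T(F_2+h)$ for every convex $h:\R^p\to\R$. By conditioning, the relation is preserved under mixtures and under the addition of an independent random convex function. A subset may thus replace its part of \eqref{BB} by an interchangeable one without knowing anything about the other subsets.

For a nondecreasing $A:\R\to\R$ and $u\in\R^p$, let $F_{A,u}(\beta)=\int_0^{u^\top\beta}A(s)\,ds$.

\begin{lemma}\label{marg}
Let $A$ and $A^*$ be random nondecreasing functions such that $A(s)\overset d=A^*(s)$ for each fixed $s$. Then $F_{A,u}\simeq F_{A^*,u}$ for every $u$.
\end{lemma}

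The proof uses the familiar link between a scalar M-estimator and the sign of its score (Huber, 1964). The lemma places no condition on joint distributions across $s$. We can therefore look for an $A^*$ that is constant with high probability. When it is constant, the observation contributes a linear term and need not be stored.

\subsection{Summarizing a block of observations}

Consider a block of $N$ observations, each with a \emph{window} $[s_i^-,s_i^+]$ that is meant to contain $U_i^\top\BB$. Let $\bar a_i(s)$ be the value of $a_i$ at the point of the window nearest to $s$, and let $\bar\ell_i$ be the antiderivative of $\bar a_i$ that equals $\ell_i$ on the window. We summarize $\bar F(\beta)=\sum_iG_i\bar\ell_i(U_i^\top\beta)$ in three steps. Put $\omega_i=a_i(s_i^+)-a_i(s_i^-)$.

\paragraph{Step 1: separate a linear term.}
Let $\alpha_i$ be the point of $[a_i(s_i^-),a_i(s_i^+)]$ nearest to zero. With the convention $0/0=0$, define
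\[
M_i(s)=G_i'\,\bar a_i(s)\,1\{V_i>\alpha_i/\bar a_i(s)\}.
\]
We replace $G_i\bar a_i$ by $G_i\alpha_i+M_i$. The linear part of the objective then has coefficient $\xi=\sum_iG_i\alpha_iU_i$, which is independent of the $M_i$.

\paragraph{Step 2: extract Gaussian noise.}
We generate a vector $\mu$ and a matrix $\Sigma$, called the \emph{reserve}, and replace $\xi$ by $\mu+\Sigma^{1/2}Z$. The vector $Z$ is not drawn yet. There are two versions, both starting from $\mu=0$ and $\Sigma=0$.

\begin{itemize}
\item[-] \emph{Exact version}, with parameters $n_0$ and $\kappa$. Cut the block into batches of size $n_0$, the last possibly shorter. List the vectors $v_j=\alpha_jU_j$ of a batch. For $u=\kappa e_1,-\kappa e_1,\ldots,\kappa e_p,-\kappa e_p$ in turn, write $u=\sum_jw_jv_j$ as a convex combination of the surviving $v_j$, delete one of them with probabilities $w_j$, and put $u$ on the list. Stop if no such combination exists. If all $2p$ insertions succeed, remove the inserted vectors and add $2\kappa^2{\rm diag}(G_1'',\ldots,G_p'')$ to $\Sigma$. In either case, add the vectors left on the list to $\mu$, with independent exponential weights.

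\item[-] \emph{Compact version}, with parameter $L\ge1$ and $\tau=(2L)^{-1/2}$. Draw $G_i$ and mark observation $i$ with probability $\frac12e^{G_i}\varphi((G_i-1)/\tau)$. If it is marked, add $\alpha_iU_i$ to $\mu$ and $\tau^2\alpha_i^2U_iU_i^\top$ to $\Sigma$. Otherwise add $G_i\alpha_iU_i$ to $\mu$.
\end{itemize}

\paragraph{Step 3: spend the reserve to discard observations.}
Fix $\sigma>0$ and let
\[
m_i=M_i(s_i^-),\qquad \Delta_i(s)=\frac{M_i(s)-m_i}{\sigma},\qquad \epsilon_i=\min\{1,\Delta_i(s_i^+)\}.
\]
Keep observation $i$ with probability $\epsilon_i$. Set $d_i=\sigma^2$ if it is kept and $d_i=\sigma^2\epsilon_i$ otherwise, and let $D=\sum_id_iU_iU_i^\top$. For a kept observation, let $Q_i(s)$ be the $V_i'$-quantile of the distribution function
\begin{equation}\label{resid}
z\mapsto\epsilon_i^{-1}\left\{\Phi(z-\Delta_i(s))-(1-\epsilon_i)\,\Phi\big(z/\sqrt{1-\epsilon_i}\big)\right\},
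\end{equation}
where the second term is absent if $\epsilon_i=1$. The block is \emph{solvent} if $\Sigma-D\succeq\sigma^2\max_i\|U_i\|^2I$. In that case its summary is
\begin{equation}\label{summary}
\tilde F(\beta)=\Big\{\mu+\sum_im_iU_i+(\Sigma-D)^{1/2}Z\Big\}^{\top}\beta+\sum_{i\ {\rm kept}}F_{\sigma Q_i,U_i}(\beta).
\end{equation}

The three steps run together in one pass. They need $O(p^2)$ running totals, $O(p)$ numbers per kept observation and, in the exact version, the current batch.

\begin{theorem}\label{block}
For any data, convex loss, windows and parameters, the expected number of kept observations is at most $\sum_i\omega_i/\sigma$. Moreover, there is a random convex function $F^\circ$ that equals $\tilde F$ whenever the block is solvent and has the following property. In the exact version, $F^\circ\simeq\bar F$. In the compact version, the laws of $T(F^\circ+h)$ and $T(\bar F+h)$ are within total variation distance $Ne^{-L}$ for every convex $h$.
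\end{theorem}

To see why few observations survive, consider the compact version and ignore logarithms. Windows of width $r\approx\sqrt{p/N}$ suffice, and $\omega_i$ is of order $r$ on average. The reserve is of order $N$ and $D$ is of order $\sigma Nr$. We can thus afford $\sigma\approx1/r$, which leaves about $Nr^2\approx p$ observations.

\subsection{The lossless little Bayesian bootstrap}

Our storage bounds assume that the observations are independent and identically distributed, and that the partition into subsets and the reading order do not depend on their values. We also assume that, for some $\beta_0\in\R^p$ and $K\ge1$:
\begin{itemize}
\item[A1.] $|a|\le1$, and $E\exp\{(v^\top U)^2/K^2\}\le2$ for all unit vectors $v$.
\item[A2.] $R(\beta):=E\{\ell(Y,U^\top\beta)-\ell(Y,U^\top\beta_0)\}\ge\|\beta-\beta_0\|^2/K$ whenever $\|\beta-\beta_0\|\le1/K$.
\item[A3.] $E\{a(Y,U^\top\beta_0+r)-a(Y,U^\top\beta_0-r)\}\le Kr$ for all $r>0$.
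\item[A4.] $E\{a(Y,U^\top\beta_0)^2UU^\top\}\succeq I/K$.
\end{itemize}
The loss need not be differentiable, the model need not be correct, and no relation between $p$ and $n$ is imposed.

Given $\delta\in(0,1)$, let $L=C_0\log(2n/\delta)$. In the exact version set $q=p$, $\gamma=c_1/(pL)$ and $n_0=\lceil C_2pL\rceil$. In the compact version set $q=1$ and $\gamma=c_1L^{-3/2}$. In both, set
\[
t_0=\lceil qpL^5\rceil,\quad \Lambda=K\sqrt{pL},\quad \rho_t=C_1\sqrt{pL/t},\quad r_t=4K\sqrt{qL}\,\rho_t,\quad \sigma_t=\frac{c_2\gamma}{r_tL}.
\]
All constants, including $\kappa$, depend only on $K$ and are fixed in the proofs. Figure~\ref{alg} gives the algorithm.

\begin{figure}[!ht]
\hrule\medskip
\emph{Within each subset, independently of the others:}
\begin{enumerate}
\item Store the first $t_0$ observations with ordinary exponential weights. If the subset has fewer than $2t_0$ observations, store all of them and stop. Otherwise let $\hat\beta_{t_0}$ be the unweighted fit to the stored observations, or $0$ if there is none.
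\item Read the rest in blocks that start after $t=t_0,2t_0,4t_0,\ldots$ observations. A block has size $t$, except that the last has size between $t$ and $3t$. Summarize it with windows $U_i^\top\hat\beta_t\pm r_t$ and $\sigma=\sigma_t$. Raise a \emph{flag} if it is insolvent or keeps more than $C_3qpL^3/\gamma$ observations.
\item While reading a block, run unweighted stochastic subgradient descent from $\hat\beta_t$, with step $\rho_t/(\Lambda\sqrt t)$ and projection onto the ball of radius $\rho_t$ about $\hat\beta_t$. Let $\hat\beta_{2t}$ be the average iterate.
\end{enumerate}
\emph{Combination:}
\begin{enumerate}
\setcounter{enumi}{3}
\item Add the stored terms and the summaries of all subsets, and apply $T$ to obtain $\tilde\beta$. In the exact version, raise a flag unless every block satisfies $\|\tilde\beta-\hat\beta_t\|\max_i\|U_i\|<r_t$.
\end{enumerate}
\hrule
\caption{\label{alg}Monte Carlo algorithm for one draw from the LLBB.}
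\end{figure}

A run without a flag returns $\tilde\beta$. After a flag, the exact version goes back to the full data, as described in Section S4, and the compact version returns $\infty$.

\begin{theorem}\label{exact}
For every dataset, partition and convex loss, the output of the exact version has distribution $\pi_n$. A run without a flag reads each observation once and stores at most $Cp^4\log^5(2n/\delta)$ numbers per subset. Under A1--A4, the probability of a flag, over the data and the algorithm, is at most $\delta$.
\end{theorem}

\begin{theorem}\label{compact}
The compact version reads each observation once and stores at most $Cp^2\log^6(2n/\delta)$ numbers per subset. Under A1--A4, the distribution $\tilde\pi_n$ of its output given the data satisfies
\[
E\,d_{\rm TV}(\tilde\pi_n,\pi_n)\le\delta .
\]
\end{theorem}

Here $C$ depends only on $K$. With one subset, these are streaming algorithms. With several, they use one round of communication. The guarantees concern the joint posterior, including its location, and the storage remains polylogarithmic in $n$ when $\delta$ is any fixed negative power of $n$.

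\subsection{A lower bound}

Split the data into two subsets of equal size. Suppose that the first, written as a vector $x$, is reduced to $f(x,\zeta)\in\R^k$, where $\zeta$ collects all the randomness of the algorithm. The output may be any measurable function of $f(x,\zeta)$, $\zeta$ and the entire second subset. Some regularity is needed, since the digits of one real number could encode all of $x$. We require that each $f(\cdot,\zeta)$ be real analytic on an open set of full measure. This holds for summaries computed by finitely many analytic operations and comparisons, such as ours for the loss below.

\begin{theorem}\label{lower}
Let $\ell(y,s)=|y-s|$ and $(Y,U)\sim N(0,I_{p+1})$, and let $n\ge2p$ be even. If an algorithm of this form has $E\,d_{\rm TV}(\tilde\pi_n,\pi_n)\le1/2$, then $k\ge p^2/4-p$.
\end{theorem}

This model satisfies A1--A4 with an absolute constant $K$. The bound also applies to one-pass algorithms, by taking $f$ to be the memory after $n/2$ observations. Hence Theorem~\ref{compact} is optimal up to its logarithmic factor.

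\subsection{Extension to the Dirichlet process}

Under a Dirichlet process prior, the posterior random measure is the normalization of $\sum_iG_i\delta_{(Y_i,U_i)}+\Gamma$, where $\Gamma$ is an independent gamma process. The prior therefore adds the independent convex function $\int\ell(y,u^\top\beta)\,d\Gamma(y,u)$ to \eqref{BB}. If this function is finite, it can be added in the combination step, and the exactness statement of Theorem~\ref{exact} holds with the same proof. The same is true of convex penalties such as the lasso. A flag becomes more likely if the added term moves the posterior away from the pilot estimates.

\section{Applications to regression models}

In both examples, $U$ is sub-Gaussian as in A1 and the eigenvalues of $E[UU^\top]$ are bounded away from zero.

\begin{example}
(Quantile regression) At level $\theta$, we have $a(y,s)=1\{y\le s\}-\theta$. Suppose that the conditional $\theta$-quantile of $Y$ is $U^\top\beta_0$. A uniform upper bound on the conditional density gives A3, a uniform lower bound near the quantile gives A2, and $|a|\ge\min(\theta,1-\theta)$ gives A4. Each $Q_i$ is a step function with one jump, located at $Y_i$. The combination step is therefore a weighted quantile regression on the stored and kept observations, plus a linear term.
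\end{example}

\begin{example}
(Logistic regression) Here $a(y,s)=(1+e^{-s})^{-1}-y$ is Lipschitz in $s$, which gives A3. Both $|a|$ and its derivative are bounded below on bounded sets. If the population minimizer $\beta_0$ has bounded norm, restricting expectations to the event $|U^\top\beta|\le C$ gives A2 and A4. This holds whether or not the logistic model is correct.
\end{example}

\subsection{Computational considerations}

The compact version uses $O(p^2)$ operations per observation, in addition to one initial fit per subset and one final convex minimization. Independent draws share the pilot estimates but need separate summaries, as in the lossless method for least squares. We have not optimized the constants or the powers of the logarithm, and we report no numerical experiments.

\section{Discussion}

We have shown that lossless inference for the BB does not require the functional to depend on finitely many averages. Convexity and a linear predictor suffice for exactness. Under A1--A4, logistic and quantile regression can be sampled to any polynomial accuracy with nearly the storage of least squares.

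Several questions remain open. We do not know whether the factor $p^4$ in Theorem~\ref{exact} can be lowered to $p^2$. One extra factor of $p$ comes from the exact construction of the reserve, and another from certifying the windows without rereading the data. The constant $K$ is large when a categorical predictor has rare levels, and it would be useful to choose the windows and $\sigma$ from the data. Finally, Lemma~\ref{marg} concerns one linear predictor per observation, so models such as multinomial regression need a new argument.

\section*{Supplementary Material}

Section S1 proves Lemma~\ref{marg} and Theorem~\ref{block}. Section S2 controls the pilot estimates and the blocks, and Section S3 shows that the narrow windows of the compact version suffice. Section S4 proves Theorems~\ref{exact} and~\ref{compact}, and Section S5 proves Theorem~\ref{lower}.

\subsection*{S1. Distributional identities}

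\begin{proof}[Proof of Lemma~\ref{marg}]
We may assume $u\ne0$. Fix a convex $h$ and $\lambda>0$, and put $h_\lambda=h+\lambda\|\cdot\|^2$. Let $\beta(s)$ be the minimizer of $h_\lambda$ on $\{u^\top\beta=s\}$. The function $\eta(s)=h_\lambda(\beta(s))$ is finite and strongly convex. The minimizer of $h_\lambda+F_{A,u}$ is $\beta(S)$, where $S$ is the unique minimizer of $\eta(s)+\int_0^sA$. By convexity,
\[
P(S\le s)=P\{\eta'(s+)+A(s+)\ge0\}.
\]
The law of $A(s+)$ is the limit of the laws of $A(s+1/j)$, so the right side is the same for $A$ and $A^*$. Hence $T(h_\lambda+F_{A,u})\overset d=T(h_\lambda+F_{A^*,u})$.

It remains to note that, for any convex $F$, the points $T(F+\lambda\|\cdot\|^2)$ converge to $T(F)$ in $\R^p\cup\{\infty\}$ as $\lambda\downarrow0$. Indeed, every finite limit point minimizes $F$, and their norms never exceed that of a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{block}]
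\emph{Step 1.} The ratio $c=\alpha_i/\bar a_i(s)$ lies in $[0,1]$. If $\alpha_i>0$, then $\bar a_i>0$ and the indicator in $M_i$ is nondecreasing. If $\alpha_i<0$, then $\bar a_i<0$ and the indicator is nonincreasing. If $\alpha_i=0$, then $M_i=G_i'\bar a_i$. In all cases $M_i$ is nondecreasing.

Next, $cG+1\{V>c\}G'$ is standard exponential (Gaver and Lewis, 1980), since its Laplace transform is
\[
\frac1{1+cz}\Big(c+\frac{1-c}{1+z}\Big)=\frac1{1+z}.
\]
Thus $G_i\alpha_i+M_i(s)\overset d=G_i\bar a_i(s)$. Applying Lemma~\ref{marg} to each observation gives
\begin{equation}\label{step1}
\bar F\simeq\xi^\top\beta+\sum_iF_{M_i,U_i}.
\end{equation}
Taking expectations also gives $E\{M_i(s_i^+)-M_i(s_i^-)\}=\omega_i$. Therefore
\begin{equation}\label{means}
E\epsilon_i\le\omega_i/\sigma,\qquad Ed_i\le2\sigma\omega_i,
\end{equation}
which proves the bound on the number of kept observations.

\emph{Step 2, exact version.} For a list of vectors $v_j$, the sum $\sum_jG_jv_j$ has characteristic function $\prod_j(1-{\rm i}z^\top v_j)^{-1}$. Replacing $v_j$ by $u=\sum_lw_lv_l$ with probability $w_j$ multiplies it by
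\[
\sum_jw_j\frac{1-{\rm i}z^\top v_j}{1-{\rm i}z^\top u}=1 .
\]
This is the knot insertion identity for multivariate B-splines (Micchelli, 1980). It applies at each insertion, conditionally on the earlier ones. A pair $\pm\kappa e_l$ contributes $\kappa(G-G')e_l$, and $G-G'\overset d=\sqrt{2G''}Z$ (Andrews and Mallows, 1974). Hence $\xi\overset d=\mu+\Sigma^{1/2}Z$.

\emph{Step 2, compact version.} The marking probability is at most $e^{1+\tau^2/2}/(2\sqrt{2\pi})<1$, and its mean is $\frac\tau2\Phi(1/\tau)\ge\tau/4$. Given a mark, $G_i$ is $N(1,\tau^2)$ conditioned to be positive. Dropping this conditioning changes its law by $\Phi(-1/\tau)\le e^{-L}$ in total variation. So the laws of $\xi$ and $\mu+\Sigma^{1/2}Z$ are within $Ne^{-L}$.

\emph{Step 3.} In both versions it now suffices to construct $F^\circ$ interchangeable with $(\mu+\Sigma^{1/2}Z)^\top\beta+\sum_iF_{M_i,U_i}$. Condition on $\mu$, $\Sigma$ and all the $M_i$. Let $\varphi_{1-\epsilon}$ be the $N(0,1-\epsilon)$ density. For $0<\epsilon<1$ and $0\le\Delta\le\epsilon$, completing the square gives
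\[
\inf_z\frac{\varphi(z-\Delta)}{\varphi_{1-\epsilon}(z)}=\sqrt{1-\epsilon}\;e^{-\Delta^2/(2\epsilon)}\ge\sqrt{1-\epsilon}\;e^{-\epsilon/2}\ge1-\epsilon .
\]
So \eqref{resid} is a distribution function; it is the residual law in a splitting of the kind used by Nummelin (1978). It is nonincreasing in $s$, so $Q_i$ is nondecreasing.

Let $A_i^*=m_i+\sigma Q_i$ if observation $i$ is kept, and let $A_i^*$ be the constant $m_i+\sigma\sqrt{1-\epsilon_i}\,Z_i'$ otherwise. By construction, $A_i^*(s)\sim N(M_i(s),\sigma^2)$ for every $s$. Lemma~\ref{marg} gives
\begin{equation}\label{swap}
F_{M_i+\sigma Z_i,\,U_i}\simeq F_{A_i^*,\,U_i}.
\end{equation}

We apply \eqref{swap} for $i=1,2,\ldots$ and maintain the following invariant. Given the keep decisions and the $V_j'$ for $j<i$, the objective is a known function plus a linear term whose coefficient is $N(0,\Sigma_i)$, where $\Sigma_i=\Sigma-\sum_{j<i}d_jU_jU_j^\top$.

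If $\Sigma_i\succeq\sigma^2U_iU_i^\top$ fails, stop and leave the remaining terms unchanged. Otherwise write the coefficient as $\sigma Z_iU_i$ plus an independent $N(0,\Sigma_i-\sigma^2U_iU_i^\top)$ vector, and use \eqref{swap}. If $i$ is discarded, return $\sigma\sqrt{1-\epsilon_i}\,Z_i'U_i$ to the Gaussian coefficient. In either case its conditional covariance becomes $\Sigma_{i+1}$.

Let $F^\circ$ be the final objective, with its Gaussian coefficient written as the square root of the final covariance times $Z$. Each replacement preserves interchangeability. If the block is solvent, the process never stops early and $F^\circ$ is \eqref{summary}.
\end{proof}

We also use the following \emph{locality} property. If two convex functions agree on an open set, and $T$ of one of them lies in that set, then $T$ of the other is the same point. This holds because a local minimizer of a convex function is global, and a point of locally smallest norm in a convex set has globally smallest norm.

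\subsection*{S2. Pilot estimates and blocks}

In Sections S2 and S3 we assume A1--A4. We also assume $n\ge2t_0$, since otherwise all the data are stored. The letters $C$ and $c$ denote positive constants depending only on $K$. We choose $C_1\ge1$, $\kappa$, $C_2$, $c_1\le1$, $c_2\le1$ and $C_3$ in this order. We choose $C_0$ last, so $L$ may be assumed larger than any of the other constants. For $t_0\le t\le n$,
\begin{equation}\label{sizes}
\sqrt{p/t}\le\rho_t\le r_t\le CL^{-3/2}.
\end{equation}
By A1 and Jensen's inequality, for every fixed $v$,
\begin{equation}\label{tails}
P(\|U\|>\Lambda)\le2e^{-L},\qquad P(|v^\top U|>K\sqrt L\,\|v\|)\le2e^{-L}.
\end{equation}

We use three standard inequalities.
\begin{itemize}
\item[(I1)] If a centered process on a ball of radius $\rho$ in $\R^p$ has increments with sub-Gaussian norm at most $B\|\beta-\beta'\|$, its oscillation is at most $CB\rho(\sqrt p+\sqrt L)$ with probability $1-2e^{-L}$ (Vershynin, 2018, Theorem 8.1.6).
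\item[(I2)] If $S$ is a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, then with probability $1-2pe^{-L}$ we have $\lambda_{\min}(S)\ge\frac12\lambda_{\min}(ES)-CBL$ and $\|S\|\le2\|ES\|+CBL$ (Tropp, 2012, Theorem 1.1).
\item[(I3)] For $n_0$ independent copies of a vector in $\R^p$, with probability $1-e^{-L}$ the empirical and true probabilities of all halfspaces differ by at most $C\sqrt{(p+L)/n_0}$ (Vershynin, 2018, Theorem 8.3.23, and the bounded differences inequality).
\end{itemize}

\begin{lemma}\label{rate}
Let $t_0\le t\le n$, and let $(\ell_i^*,U_i)$, $i\le t$, be independent and identically distributed, with $\ell_i^*$ convex and $1$-Lipschitz. Suppose that $g_i(\beta)=\ell_i^*(U_i^\top\beta)-\ell_i^*(U_i^\top\beta_0)$ has mean at least $\rho_t^2/(2K)$ on the sphere $\|\beta-\beta_0\|=\rho_t$. Let the weights $W_i$ be all equal to one, or standard exponentials independent of each other and of the data. Then $\|T(\sum_iW_ig_i)-\beta_0\|\le\rho_t$ with probability $1-Cne^{-L}$.
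\end{lemma}

\begin{proof}
With probability $1-Cne^{-L}$ we have $\max_iW_i\le L$, $\sum_iW_i\ge t/2$ and $\sum_iW_i^2\le3t$. The last bound follows from Hoeffding's inequality for $\min(W_i,L)^2$, as $t\ge L^5$. Given such weights, (I1) applies to $\sum_iW_i(g_i-Eg_i)$ with $B=C\sqrt t$. On the sphere we obtain
\[
\sum_iW_ig_i(\beta)\ge\frac{t\rho_t^2}{4K}-C\rho_t\sqrt{tpL},
\]
which is positive if $C_1$ is large. The sum is convex and vanishes at $\beta_0$, so its minimizers exist and lie inside the sphere.
\end{proof}

The next argument is the restart scheme of Hazan and Kale (2014).

\begin{lemma}\label{pilot}
With probability $1-Cn^2e^{-L}$, every block has $\|\hat\beta_t-\beta_0\|\le\rho_t$.
\end{lemma}

\begin{proof}
Lemma~\ref{rate} covers $t=t_0$. Suppose the bound holds at the start of a block of size $t$, and let $\beta_j$ be the iterate at which observation $j$ is read. The ball used for projection contains $\beta_0$. If all $\|U_j\|\le\Lambda$, telescoping $\|\beta_j-\beta_0\|^2$ gives
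\[
\sum_j\{\ell_j(U_j^\top\beta_j)-\ell_j(U_j^\top\beta_0)\}\le\rho_t\Lambda\sqrt t .
\]
Given the past, the $j$th summand has mean $R(\beta_j)$ and sub-Gaussian norm at most $C\rho_t$. With probability $1-e^{-L}$, the sum of the means therefore exceeds the left side by at most $C\rho_t\sqrt{tL}$. By convexity, $R(\hat\beta_{2t})\le C\rho_t\sqrt{pL/t}=C\rho_t^2/C_1$. Since $\|\hat\beta_{2t}-\beta_0\|\le2\rho_t\le1/K$, A2 gives $\|\hat\beta_{2t}-\beta_0\|^2\le\rho_t^2/2=\rho_{2t}^2$ for large $C_1$. A union bound over the blocks finishes the proof.
\end{proof}

Call an observation of a block \emph{regular} if $\|U_i\|\le\Lambda$ and $|U_i^\top(\hat\beta_t-\beta_0)|\le r_t/2$.

\begin{lemma}\label{solvent}
Consider a block of size $N\in[t,3t]$, where $t\ge t_0$, with a fixed pilot satisfying $\|\hat\beta_t-\beta_0\|\le\rho_t$. With probability $1-Cne^{-L}$, all its observations are regular, $\Sigma\succeq\gamma NI$, the block is solvent, and it keeps at most $C_3qpL^3/\gamma$ observations.
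\end{lemma}

\begin{proof}
Write $r=r_t$, $\sigma=\sigma_t$ and $a_0=a(Y,U^\top\beta_0)$, and let $\chi$ indicate that an observation is regular. By \eqref{tails}, $P(\chi=0)\le4e^{-L}$, so we may insert the factors $\chi_i$ in the sums below. The window of a regular observation contains $U^\top\beta_0$ and lies within $2r$ of it. In particular $|\alpha-a_0|\le\omega\le2$. For a unit vector $v$, A3 gives
\begin{equation}\label{osc}
E[\chi\omega]\le Cr,\qquad E[\chi\omega(v^\top U)^2]\le CrL .
\end{equation}
For the second bound, split according to whether $(v^\top U)^2\le2K^2L$. The complement contributes at most $Ce^{-L}\le Cr$. Note that $rL$ is as small as we like, by \eqref{sizes}.

\emph{The reserve in the compact version.} For regular observations $\alpha^2\ge a_0^2-2\omega$. By A4 and \eqref{osc},
\[
E[\chi\alpha^2(v^\top U)^2]\ge1/K-Ce^{-L/2}-CrL\ge1/(2K).
\]
The marks are independent of the data and have probability at least $\tau/4$. By (I2), $\lambda_{\min}(\Sigma)\ge\tau^2\{\tau N/(16K)-CpL^2\}$. Since $N\ge pL^5$, this is at least $\gamma N$ for small $c_1$.

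\emph{The reserve in the exact version.} By A3, the loss is almost surely differentiable at $U^\top\beta_0$. As $\beta_0$ minimizes $R$, it follows that $E[a_0U]=0$. Thus $a_0v^\top U$ is centered, with variance at least $1/K$ and bounded fourth moment. By H\"older's inequality its positive part has mean at least $c$. The Paley--Zygmund inequality then gives a constant $\kappa>0$ with $P(a_0v^\top U\ge2\kappa)\ge3\kappa$ for all unit $v$. By \eqref{osc} and Markov's inequality,
\[
P(\alpha v^\top U\ge\kappa)\ge3\kappa-CrL/\kappa^2-4e^{-L}\ge2\kappa .
\]
For large $C_2$, (I3) shows that every full batch has at least $\kappa n_0\ge2p$ vectors in each halfspace $\{z:v^\top z\ge\kappa\}$. After fewer than $2p$ deletions, the convex hull of the survivors therefore still contains the ball of radius $\kappa$ about zero, and all insertions succeed. Each diagonal entry of $\Sigma$ is then at least $2\kappa^2$ times a sum of $\lfloor N/n_0\rfloor\ge cL^4$ standard exponentials. With probability $1-pe^{-L}$, all these sums are at least half their mean, and $\Sigma\succeq\gamma NI$ for small $c_1$.

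\emph{Solvency and size.} The matrices $\chi_id_iU_iU_i^\top$ are independent and have norm at most $\sigma^2\Lambda^2$. By \eqref{means}, \eqref{osc} and (I2),
\[
\|D\|+\sigma^2\Lambda^2\le C(\sigma NrL+\sigma^2pL^2)=C\big(c_2\gamma N+c_2^2\gamma^2p/r^2\big).
\]
Since $p/r^2\le N$, this is at most $\gamma N$ for small $c_2$, so the block is solvent. By \eqref{means}, \eqref{osc} and the scalar case of (I2), the number of kept observations is at most $C(Nr/\sigma+L)$. As $Nr^2\le CqpL^2$, this is at most $C_3qpL^3/\gamma$.
\end{proof}

\subsection*{S3. The posterior stays inside the narrow windows}

Bounding $U_i^\top(\BB-\beta_0)$ by the Cauchy--Schwarz inequality would lose a factor $\sqrt p$. We instead leave out observation $i$ and use the reserve to absorb its influence, in the spirit of objective perturbation (Chaudhuri et al., 2011).

\begin{lemma}\label{deloc}
With the parameters of the compact version, $\max_i|U_i^\top(\BB-\beta_0)|<r_n/2$ with probability $1-Cn^2e^{-L/2}$.
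\end{lemma}

\begin{proof}
In this proof, give all $n$ observations the windows $U_i^\top\beta_0\pm r_n/2$. Let $\bar F$ be the resulting objective and $\bar F_{-i}$ the same sum without term $i$. Let $B_i=\{\beta\in\R^p:|U_i^\top(\beta-\beta_0)|<r_n/2\}$. By locality, it suffices to show that $T(\bar F)\in\bigcap_iB_i$ with the stated probability.

The difference $|\ell_i(s)-\bar\ell_i(s)|$ is at most twice the distance from $s$ to the window. For $\|\beta-\beta_0\|=\rho\in\{\rho_n,\rho_{n-1}\}$, A1 shows that its mean at $s=U_i^\top\beta$ is at most $C\rho e^{-L}\le\rho^2/(2K)$. So Lemma~\ref{rate} applies to $\bar F$ and to $\bar F_{-i}$. In particular, $T(\bar F)$ is finite with probability $1-Cne^{-L}$. Since $U_i$ is independent of $\bar F_{-i}$ and $K\sqrt L\rho_{n-1}<r_n/2$, \eqref{tails} gives
\begin{equation}\label{loo}
P\{T(\bar F_{-i})\notin B_i\}\le Cne^{-L}.
\end{equation}

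Let $\beta_i^\pm=T(\bar F_{-i}\mp LU_i^\top\beta)$. Suppose that $G_i<L$ and that $\beta_i^+$, $\beta_i^-$ and $T(\bar F)$ are finite. Adding the optimality inequalities for $T(\bar F)$ and $\beta_i^+$ shows that the strictly increasing function $G_i\bar\ell_i(s)+Ls$ is no larger at $U_i^\top T(\bar F)$ than at $U_i^\top\beta_i^+$. Together with the symmetric argument, this gives
\begin{equation}\label{sandwich}
U_i^\top\beta_i^-\le U_i^\top T(\bar F)\le U_i^\top\beta_i^+ .
\end{equation}

Now condition on all the data and apply Step 1 and the compact Step 2 to $\bar F_{-i}$. By the proof of Theorem~\ref{block}, for every vector $v$ the law of $T(\bar F_{-i}+v^\top\beta)$ is within $ne^{-L}$ of that of $T(H+(\Sigma^{1/2}Z+v)^\top\beta)$. Here $H=\mu^\top\beta+\sum_{j\ne i}F_{M_j,U_j}$, and $Z$ is independent of $(H,\Sigma)$.

Let $\psi(v)$ be the probability, over $Z$ alone, that the latter point is outside $B_i$. By \eqref{loo}, $E\psi(0)\le Cne^{-L}$. When $\Sigma$ is invertible, the Cauchy--Schwarz inequality for the Gaussian likelihood ratio gives
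\[
\psi(v)\le\exp(v^\top\Sigma^{-1}v/2)\,\psi(0)^{1/2}.
\]
Shrinking a window can only increase $|\alpha_j|$. Hence Lemma~\ref{solvent}, with $t=N=n-1$ and pilot $\beta_0$, shows that $\Sigma\succeq\gamma(n-1)I$ with probability $1-Cne^{-L}$. If also $\|U_i\|\le\Lambda$, then $v=\pm LU_i$ satisfies $v^\top\Sigma^{-1}v\le CpL^{9/2}/(n-1)\le1$. By Jensen's inequality,
\[
P(\beta_i^\pm\notin B_i)\le Cne^{-L}+2\{E\psi(0)\}^{1/2}\le Cne^{-L/2}.
\]
The lemma follows from \eqref{sandwich} and a union bound over $i$.
\end{proof}

\subsection*{S4. Proofs of Theorems~\ref{exact} and~\ref{compact}}

\emph{Storage.} A subset has at most $\log_2n\le L$ blocks. Without a flag it holds at most $2t_0+C_3qpL^4/\gamma$ observations, plus the running totals and one batch. This amounts to $O(p^4L^5)$ numbers in the exact version and $O(p^2L^{11/2})$ in the compact version. The compact version stops at a flag, so its bound always holds.

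For the remaining claims, let $\bar F$ and $F^\circ$ denote the sums of the corresponding functions over all blocks, together with the stored terms. Given the data, the pilots and windows are fixed and the blocks are independent. Theorem~\ref{block} can thus be applied to one block at a time.

\emph{Exactness.} Fix the data. In the exact version $F^\circ\simeq\bar F$. Let $\Theta_0$ be the open set of points of $\R^p$ that pass the test in item 4 of Figure~\ref{alg}. On $\Theta_0$, each linear predictor lies in its window, so $\bar F=F$ there. By locality, the law of $T(F^\circ)$ agrees with $\pi_n$ on subsets of $\Theta_0$.

Consider the following procedure, which uses the full data. Compute $T(F^\circ)$ and return it if it lies in $\Theta_0$. Otherwise draw from the ordinary BB until a draw falls outside $\Theta_0$, and return that draw. The output has law $\pi_n$, and it equals $\tilde\beta$ whenever there is no flag. After a flag, the exact version repeats this procedure independently until a flagged run occurs, and returns the output of that run. This samples the conditional law of the output given a flag, so the overall law is again $\pi_n$.

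\emph{Probability of a flag.} Each block is independent of its pilot. By Lemmas~\ref{pilot} and~\ref{solvent}, with probability $1-Cn^2e^{-L}$ all pilots are within $\rho_t$ of $\beta_0$, all observations in blocks are regular, and no block raises a flag. Call this event $\mathcal E$. On $\mathcal E$, any $\beta$ with $\|\beta-\beta_0\|\le\rho_n$ lies in $\Theta_0$, because $2\rho_t\Lambda<r_t$ when $q=p$. By Lemma~\ref{rate},
\[
P\{T(F^\circ)\notin\Theta_0\}=P(\BB\notin\Theta_0)\le Cn^2e^{-L}.
\]
A flag therefore has probability at most $Cn^2e^{-L}$, which is below $\delta$ for large $C_0$.

\emph{The compact version.} Let $\Theta$ be the set on which each linear predictor is interior to its window. By Theorem~\ref{block} and locality,
\[
E\,d_{\rm TV}(\tilde\pi_n,\pi_n)\le P({\rm flag})+ne^{-L}+P(\BB\notin\Theta).
\]
The event $\mathcal E$ again has probability $1-Cn^2e^{-L}$. On $\mathcal E$ and the event of Lemma~\ref{deloc}, every observation in a block satisfies $|U_i^\top(\BB-\hat\beta_t)|<r_n/2+r_t/2\le r_t$. The right side of the display is thus at most $Cn^2e^{-L/2}\le\delta$. \qed

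\subsection*{S5. Proof of Theorem~\ref{lower}}

We use the rank method of Abelson (1980). Let $x'$ be the second subset. For a set $J$ of $p$ indices, let $\beta_J(x,x')$ solve $U_i^\top\beta=Y_i$ for $i\in J$.

Almost surely, the objective is coercive and piecewise linear, and its minimizer is unique. Indeed, an edge of minimizers would force the $G_i$ to satisfy one of finitely many nontrivial linear equations. Hence $\BB=\beta_J$ for exactly one $J$, and by exchangeability this $J$ is uniformly distributed. The number $j$ of its elements in the first subset is hypergeometric, with mean $p/2$ and variance at most $p/4$. By Chebyshev's inequality, with probability at least $3/4$,
\begin{equation}\label{balanced}
j(p-j)=p^2/4-(j-p/2)^2\ge p^2/4-p .
\end{equation}
With probability at least $1/4$, the algorithm therefore returns some $\beta_J$ for which \eqref{balanced} holds. By Fubini's theorem we can fix $\zeta$ and one such $J$ so that the output equals $\beta_J(x,x')$ on a set $\mathcal A$ of positive Lebesgue measure.

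Outside a closed null set, $f$ is analytic with locally constant rank and $\beta_J$ is analytic. By the rank theorem, $\mathcal A$ has positive measure in some box with analytic coordinates $(x_1,x_2,x')$, where $(x_1,x_2)$ parametrizes $x$, $\dim x_1\le k$, and $f$ depends only on $x_1$. On $\mathcal A$, the value of $\beta_J$ is then determined by $(x_1,x')$.

An analytic function on a box that is constant on a set of positive measure is constant. By Fubini's theorem, $\partial\beta_J/\partial x_2$ thus vanishes on a set of positive measure, and hence on the whole box.

Fix $x$ in the box. We have found a space of perturbations $(\dot Y_i,\dot U_i)$ of $x$, of codimension at most $k$, that leave $\beta_J$ unchanged to first order for all $x'$ in an open set. Differentiating $U_i^\top\beta_J=Y_i$ shows that they satisfy $\dot U_i^\top\beta_J=\dot Y_i$ for the $j$ indices of $J$ in the first subset. As the other $p-j$ responses in $J$ vary, $\beta_J$ fills an open part of an affine space of dimension $p-j$. Each of the $j$ affine functions $\dot U_i^\top\beta-\dot Y_i$ must vanish on that space. These are $j(p-j+1)$ independent linear constraints, so $k\ge j(p-j+1)\ge p^2/4-p$. \qed

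\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. \emph{Journal of the ACM}, 27.

Ahn, S., Korattikara, A., and Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{ICML}.

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. \emph{Journal of the Royal Statistical Society B}, 36.

Barrientos, A. F. and Pe\~na, V. (2017). Bayesian bootstraps for massive data. arXiv:1705.09998.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. (2011). Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12.

Fang, Y., Xu, J., and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{Journal of Machine Learning Research}, 19.

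Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. \emph{Advances in Applied Probability}, 12.

Hazan, E. and Kale, S. (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{Journal of Machine Learning Research}, 15.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35.

Huggins, J. H., Adams, R. P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

Huggins, J. H., Campbell, T., and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. arXiv:1605.06423.

Kleiner, A., Talwalkar, A., Sarkar, P., and Jordan, M. I. (2014). A scalable bootstrap for massive data. \emph{Journal of the Royal Statistical Society B}, 76.

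Lee, H. K. H. and Clyde, M. A. (2004). Lossless online Bayesian bagging. \emph{Journal of Machine Learning Research}, 5.

Lee, J., Choi, J., Kim, D., and Chae, M. (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.

Maclaurin, D. and Adams, R. P. (2014). Firefly Monte Carlo: exact MCMC with subsets of data. \emph{UAI}.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain Journal of Mathematics}, 10.

Munro, J. I. and Paterson, M. S. (1980). Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 12.

Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. (2018). On coresets for logistic regression. arXiv:1805.08571.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 43.

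Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. \emph{Statistical Science}, 12.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics}, 9.

Sengupta, S., Volgushev, S., and Shao, X. (2016). A subsampled double bootstrap for massive data. \emph{Journal of the American Statistical Association}, 111.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
}

\end{document}
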